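# Kernel Methods for Long-Horizon Policy Evaluation: When Sequential Embeddings Escape the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Xu, and Gretton estimate the effect of a treatment sequence by composing conditional mean embeddings. They prove a uniform rate for two periods and fixed treatments. We ask what their one-step smoothness assumptions deliver over $T$ periods, and we find that the answer depends on the covariate kernel. With the Laplace kernel, their rate holds at every horizon, up to a factor polynomial in $T$ and in the one-step smoothness constant. It holds simultaneously for all treatment sequences and for the optimal dynamic regime. Every Matérn kernel gives a polynomial guarantee as well. Transitions may depend on the whole history, and we use no overlap constant, mixing condition, or assumption on value functions. With the Gaussian kernel, every estimator needs a sample exponential in $T$. For general kernels, no rate survives beyond two periods. For Markov transitions, we remove the curse of horizon for fixed sequences with every kernel, and we give a sharp threshold for dynamic regimes.

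## 1 Introduction

### 1.1 Motivation

Treatments in economics and epidemiology unfold over many periods, and their effects depend on the past. Even with binary treatments there are $2^T$ sequences, most of which never occur in the data. Methods that re-weight observed trajectories therefore need samples exponential in $T$. This is the *curse of horizon*.

The g-formula [3] offers a way around it: learn each transition separately, then compose the transitions. Singh, Xu, and Gretton [1] make this idea non-parametric. They represent each transition by a conditional mean embedding in a reproducing kernel Hilbert space (RKHS). Their guarantee is uniform over treatments, allows text, and involves no overlap constant. It is proved for $T=2$, and dynamic policies are left open.

Extending it is not a matter of notation. An embedding is accurate only for integrating functions in the RKHS. Over longer horizons, the integrand is a value function, built from products and suprema of later transitions. The assumptions do not place that function in the RKHS.

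### 1.2 Contribution

**Conceptual.** We isolate a property of the covariate kernel, which we call *stability*. With a stable kernel, the source condition of [1] forces the value functions to stay regular over any horizon, however weak that condition is. Matérn kernels are stable in every dimension (Theorem 2.1).

**Algorithmic.** The estimator uses the ridge regressions of [1], with one added step. Each fitted embedding is projected onto the probability distributions.

**Statistical.** We prove finite sample bounds that are polynomial in the horizon, for evaluation and for planning (Theorem 2.2). We prove that no such bounds exist for Gaussian kernels or for coordinate-wise products of Sobolev kernels (Theorem 3.1). Markov transitions are treated in Theorem 3.2.

| Transitions | Target | Covariate kernel | Sample size |
|---|---|---|---|
| history dependent | sequences and optimal regime | Laplace, Matérn | polynomial in $T$ |
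| history dependent | one sequence | product Sobolev | at least stretched exponential |
| history dependent | one sequence | Gaussian | at least exponential |
| history dependent | one sequence | arbitrary | no rate at $T=3$ |
| Markov | sequences | arbitrary | polynomial in $T$ |
| Markov | optimal regime | arbitrary | sharp threshold |

### 1.3 Self-bounding value functions

Let $A$ measure the roughness of the value functions. The usual analysis multiplies $A$ by an operator norm in each period, which gives exponential growth. But value functions are also bounded by one. Interpolating between this bound and the source condition shows that a transition passes on only a power of $A$ strictly below one.

A covariate enters up to $T$ later transitions. Stability lets us add their contributions. The result is an inequality $A\le CTA^{a}$ with $a<1$, so $A$ is polynomial in $T$.

### 1.4 Related work

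The closest work is [1] and its sequel [2], which develops the sequential embedding further. Kim and Wang [7] obtain optimal kernel rates for one period. Sakaguchi [8] studies the learning of dynamic regimes from observational data. Kallus and Uehara [6] show that the efficiency bound for an unrestricted history dependent process is generally exponential in the horizon.

For Markov processes, Grünewälder et al. [9] bound the error of value iteration with embeddings in terms of an RKHS approximation to the value function. Lemma A.2 is a version of their argument, and our task is to control that approximation. Related work assumes such control [11], or states bounds in terms of the norm of an RKHS value function [12]. Maran et al. [13] distinguish transitions that merely preserve smoothness from transitions that smooth every bounded function. The assumption of [1] gains some smoothness, but only on test functions in the RKHS. See [14] for regret in reinforcement learning with Sobolev kernels. We know of no earlier bound that is polynomial in the horizon and follows from the one-step assumptions of [1] alone.

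Our tools have known sources. Projecting embedding weights appears in [10]. Combining smoothing with boundedness is the idea behind the Lasota–Yorke inequality [17]. Appendix B combines a Gagliardo–Nirenberg argument with wavelet thresholding [22].

## 2 Off-policy planning

### 2.1 Learning problem

We observe $n$ independent copies of $(X_1,D_1,\dots,X_T,D_T,Y)$. Here $X_t\in\mathcal X$ and $D_t\in\mathcal D_t$ take values in Polish spaces, and $|Y|\le1$. Write
$$h_t=(x_1,d_1,\dots,d_{t-1},x_t),\qquad z_t=(h_t,d_t).$$
Let $P_0$ be the law of $X_1$. Let $P_t(\cdot|z_t)$ be the conditional law of $X_{t+1}$, and let $\gamma_0(z_T)\in[-1,1]$ be the conditional mean of $Y$. We fix versions defined at every history.

**Definition 2.1** (Off-policy effects). A *menu* is a sequence $U=(U_1,\dots,U_T)$ of nonempty countable sets $U_t\subset\mathcal D_t$. A *regime* chooses $d_t\in U_t$ as a measurable function of $h_t$. Let $\theta_0(U)$ be the supremum of the counterfactual mean outcome over regimes.

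If $U_t=\{d_t\}$ for all $t$, then $\theta_0(U)$ is the parameter $\theta_0^{SATE}(d_{1:T})$ of [1]. Larger menus give the value of the optimal dynamic regime.

### 2.2 Identification

**Assumption 2.1** (Sequential selection on observables). There is no interference, overlap holds, and $D_t$ is independent of the future potential covariates and outcomes given the observed history.

The g-formula and backward induction [3, 4, 5] then identify $\theta_0(U)=\int V_1\,dP_0$, where $Q_T=\gamma_0$ and
$$V_t(h_t)=\sup_{d\in U_t}Q_t(h_t,d),\qquad Q_t(z_t)=\int V_{t+1}(z_t,y)\,P_t(dy|z_t). \tag{1}$$
Continuous treatments require the continuity conventions of [4]. Formally, our results concern the functional defined by (1).

### 2.3 Algorithm

Let $k$ be a kernel on $\mathcal X$, with RKHS $H$ and feature map $\phi$. For a signed measure $\nu$, put $\|\nu\|_k=\|\int\phi\,d\nu\|_H$. Let $K_t$ be a kernel on histories $z_t$, with RKHS $\mathcal H_t$ and feature map $\psi_t$.

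**Algorithm 2.1** (Estimation of off-policy effects). Let $\mathbf K_t$ be the kernel matrix of the observed $Z_t$, and let $\mathbf K_t(z)$ be the vector of their kernel evaluations at $z$.

1. Compute $w_t(z)=(\mathbf K_t+n\lambda)^{-1}\mathbf K_t(z)$ and
$$\hat\mu_t(z)=\sum_i w_{ti}(z)\phi(X_{t+1,i}),\qquad \hat\gamma(z)=\sum_i w_{Ti}(z)Y_i .$$
2. Let $\hat P_t(\cdot|z)$ be a finitely supported distribution whose embedding minimizes the distance to $\hat\mu_t(z)$, up to $n^{-1/2}$. Let $\hat P_0$ be the empirical law of $X_1$. Clip $\hat\gamma$ to $[-1,1]$.
3. Apply (1) to the fitted model to get $\hat Q_t$, $\hat V_t$, and $\hat\theta(U)$. The fitted regime maximizes $\hat Q_t(h_t,\cdot)$ over $U_t$, up to $n^{-1/2}$.

Both choices can be made measurable by taking the first admissible element of a fixed countable list. For compact $\mathcal X$, step 2 is a quadratic program on a grid. For a fixed sequence, step 3 can be done by forward simulation.

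### 2.4 Consistency

**Assumption 2.2** (RKHS regularity conditions). There is $\kappa\ge1$ such that

1. $k$ and the $K_t$ are continuous and at most one on the diagonal, and $k$ is characteristic;
2. for each $s\le t$ there is a kernel $K_{t,s}$ on the coordinates of $z_t$ other than $x_s$, at most $\kappa^2$ on the diagonal, such that $k(x_s,x_s')K_{t,s}-K_t$ is positive semidefinite.

The tensor product kernel of [1] satisfies the second condition with $\kappa=1$. If $1\in H$, so does any convex combination of products over subsets of the coordinates, with $\kappa=\|1\|_H$. This includes additive kernels, kernels with interactions of bounded order, and Markov kernels.

Let $\Sigma_t=\mathbb E[\psi_t(Z_t)\otimes\psi_t(Z_t)]$, and let $(E_tf)(z)=\int f\,dP_t(\cdot|z)$.

**Assumption 2.3** (Smoothness). There are $c\in(1,2]$ and $\Lambda\ge1$ such that

1. for $t<T$, $E_t$ maps $H$ into $\mathcal H_t$, and $E_t=\Sigma_t^{(c-1)/2}G_t$ with Hilbert–Schmidt norm $\|G_t\|_{HS}\le\Lambda$;
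2. $\gamma_0=\Sigma_T^{(c-1)/2}g$ with $\|g\|_{\mathcal H_T}\le\Lambda$.

For $T=2$ and the tensor product kernel, these are Assumptions C.5 and C.6 of [1]. The constant $\Lambda$ measures the difficulty of a single regression. With the full tensor product it typically grows exponentially in $T$, because even constant functions have large norm. This is why we allow other history kernels. Appendix C.2 gives a model with unbounded memory and bounded $\Lambda$.

The remaining condition concerns $k$ alone. For bounded $f:\mathcal X\to\mathbb R$ and $\sigma\in(0,1]$, define
$$\mathsf a(u,f)=\inf_{g\in H}\{\|f-g\|_\infty+u\|g\|_H\},\qquad [f]_\sigma=\sup_{0<u\le1}u^{-\sigma}\mathsf a(u,f).$$
This is the $K$-functional of interpolation theory [19].

**Definition 2.2** (Size of a family). A nonempty family $\mathcal F\subset H$ has *size* $L\ge1$ if its members are bounded by one and it lies in the image of a Hilbert unit ball under an operator $S$ with $\|S\|_{HS}\le L$. Write
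$$\rho_{\mathcal F}(x,x')=\sup_{g\in\mathcal F}|g(x)-g(x')|.$$

**Definition 2.3** (Stable kernel). The kernel $k$ is *$\sigma$-stable* if for every $\alpha>1$ there is $C_\alpha$ with the following property. Suppose $|f|\le1$ and
$$|f(x)-f(x')|\le\sum_j a_j\rho_{\mathcal F_j}(x,x')\quad\text{for all }x,x',$$
for countably many $a_j\ge0$ and families $\mathcal F_j$ of sizes $L_j$. Then
$$[f]_\sigma\le C_\alpha\Big(1+\sum_j a_jL_j^{\alpha\sigma}\Big).$$

Let $W^r$ be the $L^2$ Sobolev space of order $r$, which is the RKHS of a Matérn kernel. We sometimes add an isolated state $\dagger$, such as death or dropout, at which the non-constant part of each function vanishes.

**Theorem 2.1** (Stable kernels).

1. Let $r>p/2$. Suppose that, up to equivalence of norms, $H=W^r([0,1]^p)$, or $H=\mathbb R\oplus W^r(\mathbb R^p)$ on $\mathbb R^p\cup\{\dagger\}$. Then $k$ is $\sigma$-stable for every $\sigma<\min(1,1/r)$.
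2. The Laplace kernel $e^{-|x-x'|}$ on $[0,1]$ is $1$-stable.

Fix $\eta\in(0,1)$, and set
$$\lambda=n^{-\frac1{c+1}},\qquad \delta=9\Lambda\ln\{2(T+1)/\eta\}\,n^{-\frac12\frac{c-1}{c+1}}.$$
Thus $\delta$ is the rate of [1]. Our main result is the following.

**Theorem 2.2** (Consistency at every horizon). Suppose Assumptions 2.1–2.3 hold and $k$ is $\sigma$-stable. There is $C$, depending only on $(k,\kappa,c,\sigma)$, such that with probability $1-\eta$,
$$\sup_U|\hat\theta(U)-\theta_0(U)|\le C(T\Lambda)^{\frac7{c-1}}\,\delta^\sigma .$$
On the same event, for every menu, the regret of the fitted regime is at most $3T$ times this bound.

The exponent of $n$ does not depend on $T$. For the Laplace kernel, it equals the two-period exponent of [1].

The theorem also handles many covariates. If each period has $p$ covariates in $[0,1]$, treat each coordinate as its own period, with a trivial treatment in between. Assumption 2.3 then concerns the law of each coordinate given the earlier ones. With the Laplace kernel, the bound holds with $\sigma=1$ and with $pT$ in place of $T$. It is therefore polynomial in both dimension and horizon.

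## 3 Limits of off-policy planning

We call an error $e$ *unavoidable* if there are history kernels, a menu $U$, and two models satisfying Assumptions 2.1–2.3 with the following property. Every estimator of $\theta_0(U)$ from $n$ trajectories errs by at least $e$, with probability at least $1/4$, in one of the two models. The constants $\kappa$ and $\Lambda$ may not depend on $n$ or $T$. As in [1] and Theorem 2.2, treatment probabilities are positive but need not be bounded below.

### 3.1 Fixed sequences

**Theorem 3.1** (Curse of horizon). The following hold for a single fixed sequence of binary treatments.

1. For every sequence $e_n\to0$ there is a continuous, bounded, characteristic kernel such that, at $T=3$, error $e_n$ is unavoidable for infinitely many $n$.
2. Let $k(x,x')=\frac12\{1+e^{-(x-x')^2/2}\}$ on $\mathbb R$, with $k(\dagger,\cdot)=\frac12$. For all $T\ge3$ and all $n$, the error
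$$\tfrac14\,T^{-1/2}\,n^{-\frac{3(c-1)}{2T}}$$
is unavoidable.
3. Let $k(x,x')=\prod_{i=1}^p\frac12\{1+\min(x_i,x_i')\}$ on $[0,1]^p$, with $p>c$. For $T\ge3$, error $1/4$ is unavoidable whenever
$$\ln n\le\{T/(3p)\}^{1-\log_pc}.$$

Parts 1 and 2 also hold with the full tensor product history kernel, if $\Lambda$ may depend on $T$.

By part 1, the guarantee of [1] for arbitrary kernels cannot be extended by even one period. By part 2, accuracy better than $T^{-1/2}/8$ with the Gaussian kernel requires $n\ge2^{2T/3}$.

### 3.2 Markov transitions

Now let $K_t=k(x_t,x_t')k_{\mathcal D_t}(d_t,d_t')$, where $k_{\mathcal D_t}$ is at most one on the diagonal. Define
$$\Omega(L,\epsilon)=\sup_{\mathcal F\text{ of size }L}\ \inf\Big\{\|g\|_H:\big\|g-\sup_{f\in\mathcal F}f\big\|_\infty\le\epsilon\Big\}.$$
This is the norm needed to approximate the optimal value of a one-period problem.

**Theorem 3.2** (Markov transitions). Suppose Assumptions 2.1–2.3 hold with these kernels.

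1. For any $k$, let $\tilde\theta(d_{1:T})$ be the closed form estimator that uses the signed weights $w_t$, with no projection or clipping. With probability $1-\eta$,
$$\sup_{d_{1:T}}|\tilde\theta(d_{1:T})-\theta_0^{SATE}(d_{1:T})|\le\big(1+\Lambda^{\frac1{c-1}}\delta\big)^{T+1}-1 .$$
2. Suppose $\Omega(L,\epsilon)\le C_0L^\alpha\epsilon^{-\beta}$ for all $L\ge1$ and $\epsilon\le1$, where $0<\alpha<c$ and $\beta\ge0$. With probability $1-\eta$, the error and regret of Algorithm 2.1 are at most $C(T\Lambda)^Cn^{-1/C}\ln(2/\eta)$ for every menu. Here $C$ depends only on $(C_0,\alpha,\beta,c)$.
3. Suppose $\Omega(L,\epsilon_0)>L^\alpha$ for some $\epsilon_0>0$ and all large $L$, where $\alpha>c$. Suppose also that $k(\dagger,\cdot)$ is a positive constant for some state $\dagger$. For $T\ge2$, error $\frac14(\epsilon_0/32)^{T-1}$ is unavoidable whenever $\ln n\le(\alpha/c)^{T-2}$.

The bound in part 1 is at most $2(T+1)\Lambda^{1/(c-1)}\delta$ whenever this quantity is at most one. Part 3 rules out every bound of the form in part 2. Thus polynomial planning breaks down when the growth exponent of $\Omega$ crosses $c$.

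## 4 Conclusion

One-step smoothness supports evaluation and planning over long horizons, provided that covariates are embedded with a suitable kernel. Boundedness, continuity, and the characteristic property suffice for fixed sequences over two periods, and no further.

We do not claim that the degree in $T$, or the exponent $\sigma$ for $r>1$, is optimal. With history dependence, we have shown that stability is sufficient, but not that it is necessary. Our bounds concern sample size: computing an optimal history dependent regime may still take exponential time.

## References

[1] R. Singh, L. Xu, and A. Gretton. Kernel methods for policy evaluation: Treatment effects, mediation analysis, and off-policy planning. *NeurIPS Workshop on Machine Learning for Economic Policy*, 2020.

[2] R. Singh, L. Xu, and A. Gretton. Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950.

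[3] J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 1986.

[4] R. Gill and J. Robins. Causal inference for complex longitudinal data: The continuous case. *Annals of Statistics*, 2001.

[5] S. Murphy. Optimal dynamic treatment regimes. *JRSS B*, 2003.

[6] N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.

[7] S.-J. Kim and K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

[8] S. Sakaguchi. Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

[9] S. Grünewälder, G. Lever, L. Baldassarre, M. Pontil, and A. Gretton. Modelling transition dynamics in MDPs with RKHS embeddings. *ICML*, 2012.

[10] G. Lever, J. Shawe-Taylor, R. Stafford, and C. Szepesvári. Compressed conditional mean embeddings for model-based reinforcement learning. *AAAI*, 2016.

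[11] S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. arXiv:2011.07881.

[12] Y. Duan, M. Wang, and M. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.

[13] D. Maran, A. Metelli, M. Papini, and M. Restelli. No-regret reinforcement learning in smooth MDPs. *ICML*, 2024.

[14] H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.

[15] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 2007.

[16] R. Singh, M. Sahani, and A. Gretton. Kernel instrumental variable regression. *NeurIPS*, 2019.

[17] A. Lasota and J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Transactions of the AMS*, 1973.

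[18] N. Aronszajn. Theory of reproducing kernels. *Transactions of the AMS*, 1950.

[19] J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

[20] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[21] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[22] R. DeVore. Nonlinear approximation. *Acta Numerica*, 1998.

## A Consistency proof

### A.1 Regression

Define $\hat E_t$ by $(\hat E_tf)(z)=\langle f,\hat\mu_t(z)\rangle$. The first lemma follows [15, 16].

**Lemma A.1.** With probability $1-\eta$, the errors $\|\hat E_t-E_t\|_{HS}$ for all $t<T$, $\|\hat\gamma-\gamma_0\|_{\mathcal H_T}$ before clipping, and $\|\hat P_0-P_0\|_k$ are all at most $\delta$.

*Proof.* Put $\ell=\ln\{2(T+1)/\eta\}\ge1$. By [15, Lemma 2], an average of $n$ i.i.d. Hilbert space vectors of norm at most $B$ lies within $4B\ell/\sqrt n$ of its mean, with probability $1-\eta/(T+1)$. This handles $\hat P_0$.

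Drop the index $t$ and let $E_\lambda=(\Sigma+\lambda)^{-1}\Sigma E$. Assumption 2.3 gives $\|E_\lambda-E\|_{HS}\le\lambda^{(c-1)/2}\Lambda$. The vectors
$$\xi_i=\psi(Z_i)\otimes\{\phi(X_{t+1,i})-E_\lambda^*\psi(Z_i)\}$$
have mean $\lambda E_\lambda$ and norm at most $2\Lambda$. Moreover
$$\hat E-E_\lambda=(\hat\Sigma+\lambda)^{-1}\frac1n\sum_i(\xi_i-\mathbb E\xi_i).$$
The total error is at most $8\Lambda\ell/(\lambda\sqrt n)+\lambda^{(c-1)/2}\Lambda\le\delta$. Replacing $\phi(X_{t+1})$ by $Y$ handles $\hat\gamma$. Take a union bound. □

All upper bounds below are proved on this event, which does not depend on the menu.

### A.2 Error propagation

**Lemma A.2.** For any menu, let
$$\Delta=\delta+3\sum_{t=1}^T\sup_{z_{t-1}}\mathsf a\big(\delta,V_t(z_{t-1},\cdot)\big).$$
Then $|\hat\theta(U)-\theta_0(U)|\le\Delta$, and the fitted regime has regret at most $3T\Delta$.

*Proof.* The embedding of $P_t(\cdot|z)$ lies within $\delta$ of $\hat\mu_t(z)$, and it is a limit of embeddings of finitely supported distributions. Hence
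$$\|\hat P_t(\cdot|z)-P_t(\cdot|z)\|_k\le2\delta+n^{-1/2}\le3\delta .$$
Both measures are probabilities, so their integrals of a bounded measurable $f$ differ by at most $3\mathsf a(\delta,f)$. Therefore
$$|\hat Q_t(z)-Q_t(z)|\le\|\hat V_{t+1}-V_{t+1}\|_\infty+3\mathsf a\big(\delta,V_{t+1}(z,\cdot)\big).$$
Taking a supremum over treatments does not increase uniform errors. Backward induction bounds every $\|\hat Q_t-Q_t\|_\infty$, and the error of $\hat\theta(U)$, by $\Delta$.

The fitted treatment thus satisfies $V_t(h)-Q_t(h,d)\le2\Delta+n^{-1/2}\le3\Delta$. By (1), the regret is the expected sum of these gaps along a trajectory. □

### A.3 Transitions

Suppose $F=\Sigma_t^{(c-1)/2}v$ and $|F|\le1$. Since $\|\Sigma_t^{1/2}F\|^2=\mathbb E F(Z_t)^2\le1$, Hölder's inequality in an eigenbasis gives
$$\|F\|_{\mathcal H_t}\le\|\Sigma_t^{1/2}F\|^{1-1/c}\|v\|^{1/c}\le\|v\|^{1/c}. \tag{2}$$

With history dependence, the test function itself varies with the history. We therefore need a version of (2) for all test functions at once. Put
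$$\vartheta=\frac2{c+1}<1,\qquad \mathcal Q_M=\{q\in H:\|q\|_\infty\le1,\ \|q\|_H\le M\}.$$
An *$s$-section* of a function of $z_t$ is the function of $x_s$ obtained by fixing all other coordinates.

**Lemma A.3.** Let $s\le t<T$ and $M\ge1$. The $s$-sections of the functions $E_tq$, for $q\in\mathcal Q_M$, form a family of size $2\kappa(\Lambda M)^\vartheta$. For $s\le T$, the $s$-sections of $\gamma_0$ form a family of size $\kappa\Lambda^\vartheta$.

*Proof.* All these functions are bounded by one. Let $\tau=(\Lambda M)^{-\vartheta}$. Define $S_0:\mathcal H_t\oplus H\to\mathcal H_t$ by
$$S_0(u,v)=\sqrt2\,(\Sigma_t+\tau)^{-1}\{\Sigma_t^{1/2}u+\tau ME_tv\}.$$
Then $E_tq$ is the image of $(\Sigma_t^{1/2}E_tq,\ q/M)/\sqrt2$, which lies in the unit ball. Since $\operatorname{tr}\Sigma_t\le1$,
$$\|S_0\|_{HS}^2\le2(\tau^{-2}+\tau^{c-1}M^2\Lambda^2)=4(\Lambda M)^{2\vartheta}.$$

Let $\mathcal H_{t,s}$ be the RKHS of $K_{t,s}$. By Assumption 2.2 and the inclusion theorem of [18], $\mathcal H_t$ is contained contractively in $H\otimes\mathcal H_{t,s}$. Define $S$ by
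$$\langle S(a\otimes b),g\rangle_H=\langle S_0a,\ g\otimes b\rangle_{H\otimes\mathcal H_{t,s}}.$$
Summing squares over orthonormal bases gives $\|S\|_{HS}\le\|S_0\|_{HS}$. Each section of $S_0a$ equals $S(a\otimes b)$, where $b$ is a feature vector of $K_{t,s}$ and so $\|b\|\le\kappa$. This proves the first claim.

For the second, apply the same step to the map $a\mapsto a\gamma_0$ on $\mathbb R$. By (2), its norm is at most $\Lambda^{1/c}\le\Lambda^\vartheta$. □

### A.4 Target parameter

**Proposition A.1** (Regularity of value functions). Under the conditions of Theorem 2.2, for every menu, every $s$, and every $z_{s-1}$,
$$[V_s(z_{s-1},\cdot)]_\sigma\le A:=(C_1T\Lambda)^{\frac{2(c+1)}{c-1}},$$
where $C_1\ge1$ depends only on $(k,\kappa,c,\sigma)$.

*Proof.* We use backward induction on $s$. Assume the claim for all later periods, which is vacuous when $s=T$.

*Step 1: decompose later value functions.* Let $|f|\le1$ and $[f]_\sigma\le A$. Put $b_j=\min(1,A2^{-j\sigma})$, so that $\mathsf a(2^{-j},f)\le b_j$ and $b_{j-1}\le2b_j$. Take $g_0=0$. For $j\ge1$, choose $g_j\in H$ with
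$$\|f-g_j\|_\infty+2^{-j}\|g_j\|_H\le2b_j .$$
Then $q_j=(g_j-g_{j-1})/(6b_j)$ belongs to $\mathcal Q_{2^j}$, and
$$f=\sum_{j\ge1}6b_jq_j \tag{3}$$
uniformly. The coefficients $b_j$ do not depend on $f$.

*Step 2: vary one covariate.* Fix $x,x'\in\mathcal X$. For $t\ge s$, let $\omega_t$ be the supremum of $|V_t(h)-V_t(h')|$ over histories that agree except that $x_s=x$ in $h$ and $x_s=x'$ in $h'$. Let $\mathcal F_{t,j}$ be the family of Lemma A.3 with $M=2^j$. Let $\mathcal F_0$ consist of the $s$-sections of $\gamma_0$. Then $\omega_T\le\rho_{\mathcal F_0}(x,x')$.

For $t<T$, put $z=(h,d)$ and $z'=(h',d)$. We have
$$|Q_t(z)-Q_t(z')|\le\omega_{t+1}+\Big|\int V_{t+1}(z',y)\{P_t(dy|z)-P_t(dy|z')\}\Big|.$$
Expand $V_{t+1}(z',\cdot)$ by (3). The last term is at most $\sum_j6b_j\rho_{\mathcal F_{t,j}}(x,x')$. Take suprema over $d$ and the histories, and iterate in $t$:
$$|V_s(z_{s-1},x)-V_s(z_{s-1},x')|\le\rho_{\mathcal F_0}(x,x')+\sum_{t=s}^{T-1}\sum_{j\ge1}6b_j\,\rho_{\mathcal F_{t,j}}(x,x').$$

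*Step 3: close the induction.* Apply stability with $\alpha=(c+3)/4$, for which
$$1-\alpha\vartheta=\frac{c-1}{2(c+1)}>0 .$$
Splitting the series at $2^{j\sigma}=A$ gives $\sum_jb_j2^{j\sigma\alpha\vartheta}\le CA^{\alpha\vartheta}$. By Lemma A.3,
$$[V_s(z_{s-1},\cdot)]_\sigma\le C_\alpha\Big[1+(2\kappa\Lambda^\vartheta)^{\alpha\sigma}\Big\{1+6T\sum_jb_j2^{j\sigma\alpha\vartheta}\Big\}\Big]\le C_1T\Lambda A^{\alpha\vartheta},$$
with $C_1$ independent of $A$. The right side equals $A$. □

*Proof of Theorem 2.2.* If $\delta>1$, the claims are trivial, since error and regret are at most two. Otherwise Proposition A.1 gives $\Delta\le4TA\delta^\sigma$ in Lemma A.2. Finally, $1+2(c+1)/(c-1)\le7/(c-1)$. □

## B Stable kernels

We may assume that the sum $\sum_ja_jL_j^{\alpha\sigma}$ in Definition 2.3 is finite. Then $f$ is continuous, because $\rho_{\mathcal F_j}(x,x')\le\min\{2,L_j\|\phi(x)-\phi(x')\|\}$.

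For a family of size $L$, let $s_l$ be the images under $S$ of an orthonormal basis, so that $\sum_l\|s_l\|_H^2\le L^2$. For every continuous linear functional $\Phi$, Cauchy–Schwarz gives
$$\sup_{g\in\mathcal F}|\Phi(g)|^2\le\sum_l|\Phi(s_l)|^2. \tag{4}$$

*Proof of Theorem 2.1, part 2.* Here $H=W^1([0,1])$. By (4),
$$\int_0^{1-h}\rho_{\mathcal F}(x,x+h)^2\,dx\le h^2\sum_l\|s_l'\|_2^2\le Ch^2L^2 .$$
Minkowski's inequality bounds the $L^2$ norms of the difference quotients of $f$ by $C\sum_ja_jL_j$. Hence $f\in H$, and $[f]_1\le\|f\|_H\le C(1+\sum_ja_jL_j)$. □

*Proof of Theorem 2.1, part 1.* First take $\mathcal X=\mathbb R^p\cup\{\dagger\}$. Choose $\tau$ with $\sigma<\tau<\min(\alpha\sigma,1,1/r)$. Put
$$q=2/\tau,\qquad \nu=r-p/2,\qquad B=1+\sum_ja_jL_j^\tau .$$

*Step 1: a Besov bound.* Let $\mathcal F$ have size $L$. Subtract from each member its value at $\dagger$. This preserves $\rho_{\mathcal F}$ and gives a family in $W^r(\mathbb R^p)$ that is bounded by two and satisfies (4) with $\sum_l\|s_l\|_{W^r}^2\le CL^2$.

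Let $\Delta_i$, $i\ge0$, be smooth Littlewood–Paley projections. Since $r>p/2$, we have $g=\sum_i\Delta_ig$ uniformly for each $g\in W^r$. Define
$$m_i(x)=\sup_{g\in\mathcal F}\{|\Delta_ig(x)|+2^{-i}|\nabla\Delta_ig(x)|\}.$$
Young's inequality gives $\|m_i\|_\infty\le C$. By (4) and Plancherel's theorem, $\|m_i\|_2\le CL2^{-ir}$. Hence $\|m_i\|_q\le CL^\tau2^{-ir\tau}$.

Bound each increment of $\Delta_ig$ either by its two values or by the integral of its gradient. Since $0<r\tau<1$, Minkowski's inequality gives
$$\|\rho_{\mathcal F}(\cdot,\cdot+h)\|_q\le\sum_i\min(2,2^i|h|)\|m_i\|_q\le CL^\tau|h|^{r\tau}.$$
Likewise $\|\rho_{\mathcal F}(\cdot,\dagger)\|_q\le\sum_i\|m_i\|_q\le CL^\tau$. Summing over the families shows that $f^0=f-f(\dagger)$ has norm at most $CB$ in the Besov space $B^{r\tau}_{q,\infty}(\mathbb R^p)$.

*Step 2: thresholding.* Expand $f^0$ in compactly supported wavelets of regularity greater than $r$, normalized in sup-norm. Let $v_i$ be the coefficient vector at level $i$. The wavelet characterization of Besov spaces [20] gives
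$$\|v_i\|_q\le CB2^{-i\nu\tau}.$$
It also shows that a wavelet series with coefficients $v_i'$ has squared $W^r$ norm at most $C\sum_i2^{2i\nu}\|v_i'\|_2^2$. By compact support, its sup-norm is at most $C\sum_i\|v_i'\|_\infty$. In particular, the series for $f^0$ converges uniformly.

Given $u\in(0,1]$, let $g$ retain the coefficients of modulus above $\epsilon=Bu^\tau$. Only $I\le C\ln(2/u)$ levels contain such coefficients. The remaining levels decay geometrically, so $\|f^0-g\|_\infty\le C\epsilon\ln(2/u)$. Also
$$\|g\|_{W^r}^2\le C\sum_{i<I}2^{2i\nu}\epsilon^{2-q}\|v_i\|_q^q\le CI\epsilon^{2-q}B^q=CI\epsilon^2u^{-2}.$$
Restoring the constant $f(\dagger)$ yields
$$\mathsf a(u,f)\le CBu^\tau\ln(2/u)\le CBu^\sigma .$$
Since $\tau<\alpha\sigma$, this proves stability.

*Step 3: the cube.* Stein's linear extension operator [21, Chapter VI] is bounded on $L^\infty$ and on Sobolev spaces of every integer order. By interpolation, it is bounded on $W^r$. Use it to extend every family to $\mathbb R^p$, with value zero at $\dagger$. The sup-norm and Hilbert–Schmidt bounds change only by constant factors.

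Let $\tilde\rho=\sum_ja_j\rho_{\mathcal F_j}$ for the extended families. Extend $f$ by
$$\tilde f(x)=\inf_{x'\in[0,1]^p}\{f(x')+\tilde\rho(x,x')\}.$$
Its increments are bounded by $\tilde\rho$, and $|\tilde f(\dagger)|\le CB$. Apply Steps 1 and 2, and restrict the approximation to the cube. □

## C Lower bounds

### C.1 Two tools

For $F\in\mathcal H_t$, let $\|F\|_{(c)}$ be the least norm of a $v$ with $F=\Sigma_t^{(c-1)/2}v$. If a transition is a finite sum $P_t(\cdot|z)=\sum_jF_j(z)\nu_j$ with signed measures $\nu_j$, then Assumption 2.3 holds for it with
$$\|G_t\|_{HS}\le\sum_j\|F_j\|_{(c)}\|\nu_j\|_k. \tag{5}$$

**Lemma C.1.** Let $F=\sum_i\beta_iK_t(z_i,\cdot)$ be a finite sum. Suppose the law of the coordinates used by $K_t$ dominates $\sum_ip_i\delta_{z_i}$. Then
$$\|F\|_{(c)}\le\|F\|_{\mathcal H_t}^{2-c}R^{c-1},\qquad R^2=\sum_i\beta_i^2/p_i .$$

*Proof.* Cauchy–Schwarz gives $|\langle F,f\rangle|\le R\|\Sigma_t^{1/2}f\|$ for every $f$. Hence $F=\Sigma_t^{1/2}u$ with $\|u\|\le R$. Take $v=\Sigma_t^{(2-c)/2}u$ and apply Hölder's inequality in an eigenbasis. □

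Binary treatments carry the kernel $(1+dd')/2$. In every construction, treatments are randomized given the observed history, with full support, so Assumption 2.1 holds. Each history kernel is a product over a subset of the coordinates and $1\in H$, so Assumption 2.2 holds.

**Lemma C.2.** Suppose $k(\dagger,\cdot)$ is a positive constant. Fix a distribution $\pi$ and a specification of periods $2,\dots,T$ that does not involve $(x_1,d_1)$. Suppose this specification satisfies Assumption 2.3, with a constant independent of $(n,T)$, whenever the law of $X_2$ dominates $\pi/2$. If two distributions satisfy $\|\nu_+-\nu_-\|_k\le n^{-(c-1)/2}$, then the error $\frac14|\int V_2\,d(\nu_+-\nu_-)|$ is unavoidable.

*Proof.* Let $X_1=\dagger$, let $D_1=1$ with probability $1/(2n)$, and let $U_1=\{1\}$. Use the product kernel on $(x_1,d_1)$. For $\iota\in\{0,1\}$, set
$$P_1(\cdot|x_1,d_1)=\tfrac12(\pi+\nu_+)+\tfrac12\iota\,d_1(\nu_--\nu_+).$$
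The function $1$ is a multiple of the kernel section at $(\dagger,0)$. The function $d_1$ is a multiple of the difference of the sections at $(\dagger,1)$ and $(\dagger,0)$. Lemma C.1 gives $\|1\|_{(c)}\le C$ and $\|d_1\|_{(c)}\le Cn^{(c-1)/2}$. By (5), both models satisfy Assumption 2.3.

With probability at least $1/2$, no unit has $D_1=1$. On this event the two sample laws agree. The two targets differ by $\frac12|\int V_2\,d(\nu_+-\nu_-)|$, and any estimate is at least half this distance from one of them. The two error probabilities therefore sum to at least $1/2$. □

### C.2 A survival model

Let $g$ be a positive definite function on the line or the circle, with $0\le g\le1$ and $g(0)=1$. Put
$$k(x,x')=\tfrac12\{1+g(x-x')\},\qquad k(\dagger,\cdot)=\tfrac12,\qquad g(\dagger)=0 .$$
Let $\pi$ be uniform on $\{0,\dagger\}$, and let $D_2,\dots,D_T$ be fair coins. Define $F_2=g(x_2)$, and $F_t=g(x_2)g(x_t)$ for $t\ge3$. The transitions are as follows.

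- If $D_t=0$, draw $X_{t+1}$ from $\pi$.
- If $D_t=1$, set $X_{t+1}=0$ with probability $F_t$, and $X_{t+1}=\dagger$ otherwise.

Let $Y$ be Bernoulli with mean $F_T$. For the sequence $(1,\dots,1)$ we obtain $V_2=g^{T-1}$.

Let $K_t$ be the product kernel on $(x_2,x_t,d_t)$, or on $(x_2,d_2)$ when $t=2$. Note that $1=2k(\dagger,\cdot)$ and $g=2k(0,\cdot)-2k(\dagger,\cdot)$. Thus $1$, $d_t$, $F_t$, and $d_tF_t$ are combinations, with bounded coefficients, of kernel sections at points whose covariates lie in $\{0,\dagger\}$. Each such point has probability at least $1/32$ when the law of $X_2$ dominates $\pi/2$. By Lemma C.1 and (5), Lemma C.2 applies.

For the full tensor product kernel, put $\dagger$ in each unused covariate and $0$ in each unused treatment. The resulting histories have probability at least $C^{-T}$. The same argument gives a constant $\Lambda$ that depends only on $T$.

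*Proof of Theorem 3.1, part 1.* On the circle, take $g(x)=\sum_{m\ge0}a_m\cos(mx)$. Set $a_{3^j}=2^{-j-2}$ for $j\ge1$. Choose increasing $n_j$ with $e_{n_j}\le a_{3^j}^2/8$. Choose the other $a_m$, $m\ge1$, to be positive, with sum at most $1/4$ and with $a_{2\cdot3^j}\le1/n_j$. Choose $a_0\ge1/2$ so that the coefficients sum to one. Then $0\le g\le1$, and $k$ is characteristic.

For $m=2\cdot3^j$, let $\nu_\pm$ have densities $(1\pm\cos mx)/(2\pi)$. Then $\|\nu_+-\nu_-\|_k^2=a_m/2\le1/n_j$. The integral $\int g^2\,d(\nu_+-\nu_-)$ is the coefficient of $\cos mx$ in $g^2$, which is at least $a_{3^j}^2/2$. Apply Lemma C.2 with $T=3$ and $n=n_j$. □

*Proof of Theorem 3.1, part 2.* Take $g(x)=e^{-x^2/2}$, and let $\varphi$ be the standard normal density. Give $\nu_\pm$ the densities $\frac12(1\pm\cos\omega x)\varphi(x)$ on $\mathbb R$, with the remaining mass at $\dagger$. By Fourier inversion,
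$$\|\nu_+-\nu_-\|_k^2=\frac12\int\Big\{\frac{e^{-(s-\omega)^2/2}+e^{-(s+\omega)^2/2}}2\Big\}^2\varphi(s)\,ds\le e^{-\omega^2/3}.$$
On the other hand,
$$\int g^{T-1}\,d(\nu_+-\nu_-)=T^{-1/2}e^{-\omega^2/(2T)}.$$
Set $\omega^2=3(c-1)\ln n$ and apply Lemma C.2. □

### C.3 A parity model

*Proof of Theorem 3.1, part 3.* The origin plays the role of $\dagger$. For $h\le1$ and $b\in\{0,1\}$, let $\nu_{h,b}$ be uniform on the vertices $hv$, where $v\in\{0,1\}^p$ has parity $b$. The difference $\nu_{h,1}-\nu_{h,0}$ equals $\pm2^{1-p}(\delta_h-\delta_0)^{\otimes p}$. Therefore
$$\|\nu_{h,1}-\nu_{h,0}\|_k\le h^{p/2}.$$

The function
$$g_{h,i}(x)=\min(x_i,h)/h=2^ph^{-1}\{k(he_i,x)-k(0,x)\}$$
reads the $i$th bit of a vertex. Its $H$ norm is $(2^p/h)^{1/2}$. If every vertex has probability bounded below, Lemma C.1 gives $\|g_{h,i}\|_{(c)}\le Ch^{-c/2}$.

Let $m=\lfloor\log_p(T/3)\rfloor$ and $h_j=\exp\{-(p/c)^{m-j}\}$, so that $h_j^c=h_{j+1}^p$. Arrange $X_2,X_3,\dots$ as a complete $p$-ary tree of depth $m$, with parents before children. If a node at depth $j$ has value $x$, draw its $i$th child from
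$$\nu_{h_{j+1},0}+g_{h_j,i}(x)(\nu_{h_{j+1},1}-\nu_{h_{j+1},0}).$$
Use $k$ on the parent as the history kernel. Treatments after the first are fair coins and have no effect.

Let $\pi$ be uniform on the vertices at scale $h_0$. If $X_2\sim\pi$, the nodes at each depth are independent and uniform on their vertices. If the law of $X_2$ dominates $\pi/2$, these probabilities fall by at most half. Thus (5) is bounded by $C+Ch_j^{-c/2}h_{j+1}^{p/2}\le C$.

The parity of the root equals the sum, modulo two, of the parities of the leaves. Append $p^m$ covariates at scale $h_m=1/e$. The $l$th is drawn from $\nu_{h_m,b}$, where $b$ is the parity of leaf $l$ plus that of the previous appended covariate, if any. At most $3p^m\le T$ periods have been used. In the remaining periods, copy the last parity in the same way. Let $Y$ be the final parity.

Each of these rules depends on at most two covariates, and we use their product kernel. Extend the rule off the vertices by multilinear interpolation in the functions $g_{h_m,i}$. The resulting probability lies in $[0,1]$ and is a bounded combination of kernel sections at vertices. Under $\pi$, the inputs are independent and uniform. Lemma C.1 again gives a bounded constant.

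On the vertices of the root, $V_2$ equals the parity. The condition on $n$ gives $\ln n\le(p/c)^m$, so $h_0^{p/2}\le1/n$. Apply Lemma C.2 with $\nu_{h_0,1}$ and $\nu_{h_0,0}$. □

## D Markov transitions

*Proof of Theorem 3.2, part 1.* Put $M=\Lambda^{1/(c-1)}$, and define $E_t(d):H\to H$ by $E_t(d)f=(E_tf)(\cdot,d)$. Since $(\Lambda M)^{1/c}=M$, inequality (2) shows that $E_t(d)$ maps $\mathcal Q_M$ into itself. This set contains $\gamma_0(\cdot,d)$ and the unit ball of $H$. Now write
$$\theta_0^{SATE}(d_{1:T})=P_0\,E_1(d_1)\cdots E_{T-1}(d_{T-1})\,\gamma_0(\cdot,d_T).$$
Every block of consecutive factors has norm at most $M$. A block that starts with $P_0$ has norm at most one.

The estimator replaces each of the $T+1$ factors with error at most $\delta$. On expanding the product, each term with $j$ errors is at most $(M\delta)^j$. There are $\binom{T+1}{j}$ such terms. Sum over $j\ge1$. □

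*Proof of part 2.* Since $k$ is characteristic, the transitions are Markov and $V_t$ depends only on $x_t$. Fix $\epsilon\le1/T$, and let $M=(C\Lambda\epsilon^{-\beta})^{c/(c-\alpha)}$ with $C$ large. We construct $g_t\in H$ by backward induction, with
$$\|g_t\|_H\le M,\qquad \|V_t-g_t\|_\infty\le(T-t+1)\epsilon .$$

Let $F=E_tg_{t+1}/2$, or $F=\gamma_0/2$ if $t=T$. Then $|F|\le1$. By (2), the functions $F(\cdot,d)$, $d\in U_t$, form a family of size $(\Lambda M)^{1/c}$. Approximate its supremum within $\epsilon/2$, and let $g_t$ be twice the approximation. The uniform error grows by at most $\epsilon$, and we may take
$$\|g_t\|_H\le4C_0(\Lambda M)^{\alpha/c}(2/\epsilon)^\beta\le M .$$
Lemma A.2 now applies with $\Delta\le\delta+3T(T\epsilon+M\delta)$. Choose $\epsilon=n^{-a}/T$ for a sufficiently small $a>0$. □

*Proof of part 3.* Necessarily $\epsilon_0<1$. Fix a large $L$. Take a family of size $L$ whose supremum $f$ cannot be approximated within $\epsilon_0$ by a function of norm at most $L^\alpha$. By separability, we may take the family to be $\{Su:u\in U\}$, where $U$ is a countable subset of a Hilbert unit ball.

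*Step 1: two close distributions.* The ball of radius $L^\alpha$ in $H$ is weakly compact, so approximation already fails on a finite set. The minimax theorem gives a finitely supported signed measure $\xi$, of total variation norm at most one, with
$$\int f\,d\xi-L^\alpha\|\xi\|_k\ge\epsilon_0 .$$
Hence $\|\xi\|_k\le L^{-\alpha}$ and $|\xi(\mathcal X)|\le\|1\|_HL^{-\alpha}$. Complete the positive and negative parts of $\xi$ to distributions $\nu_\pm$ by adding mass at $\dagger$. For large $L$,
$$\|\nu_+-\nu_-\|_k\le CL^{-\alpha},\qquad \int f\,d(\nu_+-\nu_-)\ge\epsilon_0/2. \tag{6}$$

*Step 2: a design.* Give $U\cup\{0\}$ the kernel $(1+\langle u,u'\rangle)/2$, and let $K$ be its product with $k$. The function $F(x,u)=(Su)(x)$ is bounded by one and has norm at most $\sqrt2L$.

We use the perceptron argument. Put $\epsilon=\epsilon_0/8$ and start from $\tilde F=0$. While $|F(z)-\tilde F(z)|>\epsilon$ at some $z$, add $\pm\epsilon K(z,\cdot)$ to $\tilde F$, with the sign of the discrepancy. Each step lowers $\|F-\tilde F\|^2$ by at least $\epsilon^2$. The process stops after $m\le2L^2/\epsilon^2$ steps, with $\|F-\tilde F\|_\infty\le\epsilon$ and $\|\tilde F\|\le3L$.

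Let $\Pi$ put mass $1/2$ on $(\dagger,0)$ and mass $1/(2m)$ on each selected point. Under any law that dominates $\Pi/4$, Lemma C.1 gives
$$\|1\|_{(c)}\le C,\qquad \|\tilde F\|_{(c)}\le CL^{2-c}(m\epsilon)^{c-1}\le CL^c. \tag{7}$$

*Step 3: composition.* Let $L_T$ be a large constant and put $L_t=L_{t+1}^{\alpha/c}$. Index the objects above by $t=2,\dots,T$. Let $\pi_t$ be the covariate marginal of $\Pi_t$. Define
$$P_t(\cdot|x,u)=\tfrac12\pi_{t+1}+\tfrac14(\nu_+^{t+1}+\nu_-^{t+1})+\tfrac18\tilde F_t(x,u)(\nu_+^{t+1}-\nu_-^{t+1}).$$
This is a probability because $|\tilde F_t|\le2$. Let $Y\in\{-1,1\}$ have mean $\tilde F_T/8$.

Draw $D_t$ from an equal mixture of $\Pi_t(\cdot|X_t)$ and a law with full support. If the law of $X_2$ dominates $\pi_2/2$, then the law of every $(X_t,D_t)$ dominates $\Pi_t/4$. Since $L_t^c=L_{t+1}^\alpha$, displays (5)–(7) verify Assumption 2.3 with a fixed $\Lambda$.

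Use the menus $U_t$. Put $J_t=\int V_t\,d(\nu_+^t-\nu_-^t)$ and $J_{T+1}=1$. If $J_{t+1}>0$, then $V_t$ is a constant plus $\frac18J_{t+1}\sup_{u\in U_t}\tilde F_t(\cdot,u)$. This supremum lies within $\epsilon_0/8$ of $f_t$, so (6) gives $J_t\ge J_{t+1}\epsilon_0/32$. Therefore
$$J_2\ge(\epsilon_0/32)^{T-1}.$$
Finally, for $L_T$ large enough,
$$\|\nu_+^2-\nu_-^2\|_k\le1/L_2\le\exp\{-(\alpha/c)^{T-2}\}\le1/n .$$
Apply Lemma C.2. □
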